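# A Helly-Type Theorem for Piercing by $k$ Points and Semiinfinite Programming

Claude

*Autonomous unpublished manuscript*

Consider a finite or compactly indexed family of sets in $R^n$, each a union of $s$ convex sets. It is shown that if every $N(n,k,s)$ members can be pierced by $k$ points, then the whole family can be pierced by $O(n^{ks-1})$ points, and that for all fixed $k$ and $s$ this order is exact. In fixed dimension, $O(k^2s\log^n 2ks)$ points suffice. The results are applied to semiinfinite programs with several plans.

## 1. INTRODUCTION

A *semiinfinite program with $k$ plans* asks for points $\mathbf x_1,\dots,\mathbf x_k\in R^n$, one of which is to be used in each scenario $t$ of a compact set $T$:

$$(\mathrm P_k)\qquad \inf_{\mathbf x_1,\dots,\mathbf x_k}\ \sup_{t\in T}\ \min\{f(\mathbf x_i,t): g(\mathbf x_i,t)\le 0,\ 1\le i\le k\}.$$

In robust optimization this is known as finite adaptability [5].

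For $k=1$ and convex data, such a program is governed by finite subprograms whose size depends only on $n$. Ben-Tal, Rosinger, and Ben-Israel [4] derived this reduction from Klee's version [14] of Helly's theorem for open convex sets (see also [6]). We ask what becomes of it when there are several plans, or when a constraint is a disjunction of several convex ones.

Call a set *$s$-convex* if it is a union of $s$ convex sets, its *pieces*, some of which may be empty. Call a family $\{K_t:t\in T\}$ *compact* if $T$ is a compact space and $\{t:\mathbf x\in K_t\}$ is open for each $\mathbf x$. Finite families are compact. So are the families $K_t=\{\mathbf x:g(\mathbf x,t)<0\}$ of [4], where $g(\mathbf x,\cdot)$ is upper semicontinuous. A family is *$k$-pierceable* if some set of at most $k$ points meets all its members.

There is no exact analogue of Helly's theorem for piercing by several points [9], or for unions of convex sets [15]. Even testing all finite subfamilies is not enough. For example, finitely many open halfspaces with $\mathbf 0$ on their boundaries are pierced by two points $\pm\mathbf x$, whereas all of them together need $n+1$. The question is therefore how many points must be allowed.

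Let $H(n,k,s)$ be the least $M$ for which the following holds with some $N$:

> (H) A compact family of $s$-convex sets in $R^n$ is $M$-pierceable whenever all its subfamilies of at most $N$ members are $k$-pierceable.

The theorems of Helly and Klee correspond to $H(n,1,1)=1$.

The finiteness of $H$ follows from the $(p,q)$-theorems of Alon and Kalai [1, 2]; for recent quantitative work see [13]. The best earlier general bounds that we know of come from their method, which estimates $H$ by the size of a weak $\varepsilon$-net with $\varepsilon$ of order $1/ks$. In fixed dimension this gives a power of $ks$, with exponent about $3/2$ for $n=2$, $2.56$ for $n=3$, and $n-\frac12$ beyond [18, 19]. The method cannot give a bound polynomial in $n$, since weak $\frac1{50}$-nets may need $e^{\Omega(\sqrt n)}$ points [16].

We prove the following.

**Theorem 1.1.** *Let $n,k,s\ge1$.*

(a) *$H(n,k,s)\le 1+(n+1)+\dots+(n+1)^{ks-1}$. For this value of $M$, statement* (H) *holds with $N=2^{O(ksn^3\log(n+1))}$.*

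(b) *$H(n,k,s)\ge c\,n^{ks-1}$, where $c>0$ depends only on $k$ and $s$.*

(c) *$H(n,k,s)\le 2^{n+1}k^2s\binom{n+\lceil\log_2ks\rceil}{n}$.*

(d) *For fixed $n\ge5$, $H(n,1,s)/s\to\infty$ as $s\to\infty$, and $H(n,k,1)/k\to\infty$ as $k\to\infty$.*

Thus, for convex sets and fixed $k$, the right number of points is of order $n^{k-1}$. For $k=1$ and fixed $n\ge5$, the growth in $s$ is linear up to logarithmic factors, but is not linear. The exponent of $k$ in fixed dimension is not determined here. The $N$ obtained in (c) depends on Ramsey numbers and is very large.

Parts (a) and (c) are proved in Section 2. Parts (b) and (d) are proved in Section 3, using compact families of open sets in which *every* finite subfamily is $k$-pierceable. Section 4 gives the resulting reduction theorem for programs (Theorem 4.1). Throughout, $[m]=\{1,\dots,m\}$.

## 2. SOME CONSEQUENCES OF THE THEOREMS OF PACH AND TVERBERG

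We use the following standard fact.

> (L) If finitely many compact convex sets in $R^n$ intersect, then the lexicographic minimum of their intersection is also that of the intersection of at most $n$ of them.

To see this, adjoin the convex set of all lexicographically smaller points and apply Helly's theorem.

The first lemma turns the hypothesis of (H) into a random $k$-tuple that rarely misses any given member. It combines a sample compression argument [10] with duality, as used in [1].

**Lemma 2.1.** *Let $0<\varepsilon<1$ and $N\ge kn$ satisfy*

$$(sN)^{kn}(1-\varepsilon)^{N-kn}<1. \tag{1}$$

*Let $\Gamma$ be a compact family of $s$-convex sets in $R^n$ whose subfamilies of at most $N$ members are $k$-pierceable. Then there are a finite set $\Omega$, with the uniform probability, and maps $X_1,\dots,X_k:\Omega\to R^n$ such that*

$$\Pr\{X_i\in K\text{ for some }i\}\ge1-\varepsilon\qquad\text{for all }K\in\Gamma. \tag{2}$$

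*Proof.* For a set $X$ of at most $k$ points, $U_X=\{t:K_t\cap X\ne\varnothing\}$ is open. The sets $U_X^N$ cover $T^N$, so finitely many of them do. Let $Z$ be the union of the corresponding sets $X$, and replace each piece $C$ of each member by $\operatorname{conv}(C\cap Z)$. This shrinks the members and preserves the hypothesis. We may thus assume that $\Gamma$ is finite and that all pieces are polytopes.

Let $\mu$ be a probability on $\Gamma$, and draw $N$ members independently. Pierce them by $k$ points, not necessarily distinct, each lying in some drawn member. Move each point to the lexicographic minimum of the intersection of the drawn pieces that contain it. The new tuple still pierces the sample. By (L), it is determined by a list of $kn$ pairs (number of a draw, number of a piece).

There are $(sN)^{kn}$ lists. Fix one, and condition on the draws that it names. If it determines a tuple that misses a subfamily of measure greater than $\varepsilon$, then this tuple pierces the other draws with probability at most $(1-\varepsilon)^{N-kn}$. By (1), there is an outcome in which no such tuple pierces the sample. Hence some tuple pierces a subfamily of measure at least $1-\varepsilon$.

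All these tuples belong to a finite set independent of $\mu$. The minimax theorem therefore gives a random tuple satisfying (2). Its probabilities can be taken rational, since the payoffs are $0$ and $1$. Repeating tuples makes the distribution uniform. ■

**Theorem 2.2** (Pach [17]; the constant is due to Fox, Pach, and Suk [11]). *There is $\beta=\beta_n\in(0,1]$, with $\beta\ge2^{-O(n^3\log(n+1))}$, having the following property. For each nonempty finite $\Omega$ and each $Y:\Omega\to R^n$, there are a point $\mathbf z$ and sets $\Omega_0,\dots,\Omega_n\subset\Omega$, each of size at least $\beta|\Omega|$, such that*

$$\mathbf z\in\operatorname{conv}\{Y(\omega_0),\dots,Y(\omega_n)\}\qquad\text{whenever }\omega_a\in\Omega_a,\ 0\le a\le n.$$

The theorem is usually stated for $n+1$ disjoint point sets of equal size in general position. To get the present form, perturb $n+1$ copies of the indexed set $Y(\Omega)$. Then let the perturbation tend to zero along a sequence on which the $\Omega_a$ are constant and $\mathbf z$ converges.

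**Lemma 2.3.** *Let $Y_1,\dots,Y_r:\Omega\to R^n$. There is a set $Z$ of at most $\sum_{a=0}^{r-1}(n+1)^a$ points such that, for any convex sets $C_1,\dots,C_r$ disjoint from $Z$,*

$$\Pr\{Y_b\notin C_b\text{ for all }b\in[r]\}\ge\beta^r.$$

*Proof.* For $r=0$ take $Z=\varnothing$. For $r\ge1$, apply Theorem 2.2 to $Y_r$. Let $Z_a$ be given by the induction hypothesis for $Y_1,\dots,Y_{r-1}$ on $\Omega_a$, and put $Z=\{\mathbf z\}\cup Z_0\cup\dots\cup Z_n$.

Since $C_r$ is convex and omits $\mathbf z$, it is disjoint from some $Y_r(\Omega_a)$. The other $r-1$ conditions hold on a fraction at least $\beta^{r-1}$ of this $\Omega_a$. ■

*Proof of Theorem 1.1(a).* Take $\varepsilon=\beta^{ks}/2$. Then (1) holds for some $N=O\big((kn/\varepsilon)\log(skn/\varepsilon)\big)$, which is within the stated bound. Take $X_1,\dots,X_k$ from Lemma 2.1, and apply Lemma 2.3 to the $ks$ maps $Y_{(i,j)}=X_i$, $(i,j)\in[k]\times[s]$.

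Suppose a member $K=K^1\cup\dots\cup K^s$ missed $Z$. Choosing $C_{(i,j)}=K^j$ would show that the random tuple misses $K$ with probability at least $2\varepsilon$, contrary to (2). ■

For part (c) we reduce the problem to one dimension. An increasing $j$-tuple $\mathbf c=(c_1,\dots,c_j)$ in $[m-1]$ divides $[m]$ into $j+1$ intervals, by cutting after each $c_l$. We say that $\mathbf c$ *splits* a set which meets all these intervals.

The link between such tuples and points of convex hulls was used for convex curves in [3]. Ramsey arguments related to the next one appear in [7, 8].

**Lemma 2.4.** *Given $n$, $k$, and $m>n$, there is $\delta>0$ with the following property. Let $X=(X_1,\dots,X_k)$ be a random tuple of points of $R^n$ taking finitely many values, and let $X^1,\dots,X^m$ be independent copies. Then there are nonrandom points $\mathbf z_i(\mathbf c)$, indexed by $i\in[k]$ and increasing $n$-tuples $\mathbf c$ in $[m-1]$, such that with probability at least $\delta$,*

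$$\mathbf z_i(\mathbf c)\in\operatorname{conv}\{X_i^a:a\in A\}\quad\text{for all }i,\ \mathbf c,\text{ and }A\subset[m]\text{ split by }\mathbf c. \tag{3}$$

*Proof.* Put $p=n(n+1)+1$. A *pattern* is a list $(A_1,\dots,A_n,B)$ of disjoint nonempty subsets of $[p]$ with $|B|\le n+1$. A sequence $\mathbf y_1,\dots,\mathbf y_p$ *has* this pattern if

$$\bigcap_{l=1}^n\operatorname{conv}\{\mathbf y_a:a\in A_l\} \tag{4}$$

is nonempty and its lexicographic minimum lies in $\operatorname{conv}\{\mathbf y_b:b\in B\}$.

By Tverberg's theorem [21], any $p$ points of $R^n$ can be divided into $n+1$ parts whose convex hulls intersect. By (L), $n$ of the parts determine the lexicographic minimum of the intersection. Carathéodory's theorem, applied to the remaining part, then shows that every sequence has a pattern.

Call a sequence of $k$-tuples *homogeneous of type* $(\pi_1,\dots,\pi_k)$ if, for each $i$, the $i$th entries of every subsequence of length $p$ have pattern $\pi_i$. Put $m'=m+(m+1)p$. By Ramsey's theorem there is $Q=Q(n,k,m)$ such that every sequence of length $Q$ has a homogeneous subsequence of length $m'$.

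Apply this to $Q$ independent copies of $X$. The number of choices of a subsequence and a type depends only on $n,k,m$; call it $1/\delta$. For some fixed type, therefore, $m'$ independent copies are homogeneous of that type with probability at least $\delta$. Write these copies in order as

$$G_0,\ X^1,\ G_1,\ X^2,\ \dots,\ X^m,\ G_m,$$

where each $G_a$ is a group of $p$ copies. Fix values of the groups for which the conditional probability is still at least $\delta$.

Given $i$ and $\mathbf c$, let $B=\{b_0<\dots<b_e\}$, $e\le n$, be the last set of $\pi_i$. Fill the positions of $[p]\setminus B$, preserving order, with $i$th entries of tuples from the groups. Use $G_0$ before $b_0$, use $G_{c_l}$ between $b_{l-1}$ and $b_l$, and use $G_m$ after $b_e$. This determines the set (4). Let $\mathbf z_i(\mathbf c)$ be its lexicographic minimum.

If $\mathbf c$ splits $A$, then $A$ has elements with $a_0\le c_1<a_1\le\dots\le c_n<a_n$. Placing $X_i^{a_l}$ in position $b_l$, for $0\le l\le e$, produces a subsequence in the correct order. On the event of homogeneity this subsequence has pattern $\pi_i$. Hence (4) is nonempty and (3) holds. ■

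The next lemma is a simple form of a construction in [3].

**Lemma 2.5.** *There is a family of at most $2^h\binom hj$ increasing $j$-tuples such that every subset of $[2^h]$ with at least $2^j$ elements is split by one of them.*

*Proof.* The cases $j=0$ and $j>h$ are trivial. Otherwise use induction on $h$. In each half of $[2^h]$ take the family of $j$-tuples, and also the family of $(j-1)$-tuples with the middle cut $2^{h-1}$ adjoined.

A subset contained in one half is split by a tuple of the first kind. Any other subset has at least $2^{j-1}$ elements in one half and an element in the other, so it is split by a tuple of the second kind. The number of tuples is at most $2^h\big[\binom{h-1}j+\binom{h-1}{j-1}\big]=2^h\binom hj$. ■

*Proof of Theorem 1.1(c).* Let $h=n+\lceil\log_2ks\rceil$ and $m=2^h$, so that $2^nks\le m<2^{n+1}ks$. Take $\delta$ from Lemma 2.4, and apply Lemma 2.1 with $\varepsilon=\delta/(2m)$. Let $Z$ consist of the points $\mathbf z_i(\mathbf c)$, with $i\in[k]$ and $\mathbf c$ in the family of Lemma 2.5 for $j=n$. Then $|Z|\le km\binom hn$.

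Let $K\in\Gamma$. Since $m\varepsilon<\delta$, there is an outcome in which (3) holds and each of $X^1,\dots,X^m$ meets $K$. For some $i$ and some piece $K^j$, the set $\{a:X_i^a\in K^j\}$ then has at least $2^n$ elements. One of the chosen tuples $\mathbf c$ splits it, and (3) gives $\mathbf z_i(\mathbf c)\in K^j$. ■

## 3. FAMILIES WHOSE FINITE SUBFAMILIES ARE $k$-PIERCEABLE

Let $\gamma(u)=(u,u^2,\dots,u^n)$, and let $L$ be a positive integer. Let $T$ be the set of all

$$t=(u_0,\dots,u_L;\ \chi_1,\dots,\chi_L),\qquad 0=u_0\le\dots\le u_L=1,\quad\chi_\nu\in[k]\times[s].$$

Thus $t$ is a division of $[0,1]$ into colored intervals, and $T$ is a finite disjoint union of simplices. For $j\in[s]$ put

$$S_t^j=\bigcup_{i\in[k]}\ \bigcup_{\nu:\,\chi_\nu=(i,j)}\big(i-1+[u_{\nu-1},u_\nu]\big)\subset[0,k],$$

and define

$$K_t=\bigcup_{j\in[s]}\operatorname{int}\operatorname{conv}\gamma(S_t^j),\qquad\Gamma_L=\{K_t:t\in T\}.$$

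The $j$th piece of $K_t$ is $\{\mathbf x:\varphi^j(\mathbf x,t)<0\}$, where

$$\varphi^j(\mathbf x,t)=\max_{|\theta|=1}\Big(\theta\cdot\mathbf x-\max_{u\in S_t^j}\theta\cdot\gamma(u)\Big), \tag{5}$$

and $\varphi^j=1$ on the simplices where $S_t^j$ is empty. These functions are jointly continuous, and convex in $\mathbf x$. In particular, $\Gamma_L$ is a compact family of open $s$-convex sets.

For $s=1$ the family is also 0-closed in the sense of [4]: it contains the interior of the limit $K$ of any convergent sequence of its members. Indeed, if $t$ is a cluster point of the indices, then $K_t\subset K\subset\operatorname{conv}\gamma(S_t^1)$.

**Lemma 3.1.** *Every finite subfamily of $\Gamma_L$ is $k$-pierceable.*

*Proof.* Take an open interval $V\subset(0,1)$ containing none of the finitely many division points involved. Any $n+1$ distinct points of $\gamma$ are affinely independent, so we can choose $\mathbf x_i\in\operatorname{int}\operatorname{conv}\gamma(i-1+V)$ for $i\in[k]$. If $t$ gives $V$ the color $(i,j)$, then $\mathbf x_i\in K_t$. ■

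The next lemma is a form of the classical separation property of the zeros of orthogonal polynomials [20, Chapter III].

**Lemma 3.2.** *Let $q\ge1$, $2q-1\le n$, and $\mathbf x\in\operatorname{int}\operatorname{conv}\gamma([0,k])$. There are numbers $z_1<\dots<z_q$ in $(0,k)$, called the nodes of $\mathbf x$, such that every $S\subset R$ with $\mathbf x\in\operatorname{int}\operatorname{conv}\gamma(S)$ meets each component of $R\setminus\{z_1,\dots,z_q\}$.*

*Proof.* Being interior, $\mathbf x$ is a proper convex combination of the mean of $\gamma$ over $[0,k]$ and a point of $\operatorname{conv}\gamma([0,k])$. Hence $\mathbf x=\int\gamma\,d\mu$ for a probability $\mu$ with support $[0,k]$. The orthogonal polynomial $w$ of degree $q$ for $\mu$ has simple zeros $z_1<\dots<z_q$ in $(0,k)$.

With the components $(-\infty,z_1)$, $(z_a,z_{a+1})$, and $(z_q,\infty)$ associate, respectively, the polynomials

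$$\frac{w(u)^2}{u-z_1},\qquad\frac{w(u)^2}{(u-z_a)(u-z_{a+1})},\qquad\frac{w(u)^2}{z_q-u}.$$

Each such polynomial $P$ is nonconstant, has degree at most $n$, and is nonnegative outside its component. It is the product of $w$ and a polynomial of degree less than $q$, so $\int P\,d\mu=0$.

Write $P=A\circ\gamma$ with $A$ affine and nonconstant. Then $A(\mathbf x)=0$. If $S$ misses the component, then $A>0$ on $\operatorname{int}\operatorname{conv}\gamma(S)$, so this set omits $\mathbf x$. ■

To avoid a point, it thus suffices to keep $S$ out of one gap between its nodes. We must do this for many points at once.

A *ladder* in a bounded open interval $U$ consists of a color and a finite collection of disjoint nonempty open subintervals of $U$, its *rungs*. A *coloring* of $U$ is an assignment of colors that is defined and locally constant outside a finite set. It *spares* a ladder if some rung contains no point of the ladder's color.

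**Lemma 3.3.** *For each $r\ge1$ there is $\kappa_r\in(0,1]$ with the following property. Let $\ell\ge1$ be an integer. Suppose $M<\kappa_r\ell^{r-1}$ ladders are given, each with a color in $[r]$ and at least $\ell$ rungs. Then some coloring with colors in $[r]$ spares all of them.*

*Proof.* We use induction on $r$ and, for each $r$, on $\ell$. For $r=1$ take $\kappa_1=1$, so that $M=0$.

Let $r\ge2$, and put

$$J=4r^2,\qquad m=\big\lceil\ell^{1-1/(2r)}\big\rceil,\qquad \ell'=\big\lceil\ell/(4J)\big\rceil.$$

Choose $\ell_0\ge4$ such that, for all $\ell>\ell_0$,

$$m<\ell,\qquad\exp\big(-\ell^{1/(4r)}/(4r)\big)\le\ell^{-r}. \tag{6}$$

Set

$$\kappa_r=\min\Big\{\ell_0^{1-r},\ \tfrac12(4J)^{1-r}\kappa_{r-1}\Big\}.$$

If $\ell\le\ell_0$, then $M=0$. Assume therefore that $\ell>\ell_0$ and $M\ge1$, and retain exactly $\ell$ rungs of each ladder.

(i) *Division into blocks.* List the midpoints of the $M\ell$ rungs in nondecreasing order, and cut $U$ at every $(2M)$th one. Call the resulting open intervals *blocks*. Each block contains fewer than $2M$ rungs. There are at most $\ell/2$ cuts, so at least $\ell/2$ rungs of each ladder lie inside blocks.

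Call a block *rich* for a ladder if it contains at least $m$ of its rungs. We distinguish three kinds of ladders.

- *First kind:* at least $\ell/4$ rungs lie in blocks that are not rich. Then at least $\ell^{1/(2r)}/4$ blocks contain a rung.
- *Second kind:* the ladder is not of the first kind and has at least $J$ rich blocks.
- *Third kind:* all other ladders. Here fewer than $J$ rich blocks hold at least $\ell/4$ rungs, so some rich block holds at least $\ell'$.

(ii) *Marking the blocks.* Independently for each block, with probability $\eta=\ell^{-1/(4r)}$, mark it with a uniformly random color. That color will not be used in the block.

For a ladder of the first kind, the probability that no block containing one of its rungs is marked with its color is at most

$$(1-\eta/r)^{\ell^{1/(2r)}/4}\le\ell^{-r},$$

by (6). For a ladder of the second kind, the probability that all its rich blocks are marked is at most $\eta^J=\ell^{-r}$. Since $M<\ell^r$, we can fix a marking for which none of these events occurs.

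Ladders of the first kind will now be spared automatically. Assign each ladder of the second kind to an unmarked rich block. Assign each ladder of the third kind to a rich block holding at least $\ell'$ of its rungs. In both cases retain only the rungs in the assigned block.

(iii) *Coloring the blocks.* The ladders assigned to an unmarked block have at least $m$ rungs there. Since $m^r\ge\ell^{r-1/2}\ge2\ell^{r-1}$, their number is less than

$$2M/m<2\kappa_r\ell^{r-1}/m\le\kappa_rm^{r-1}.$$

As $m<\ell$, the induction on $\ell$ gives a coloring of this block that spares them.

The ladders assigned to a marked block have at least $\ell'$ rungs there. Their number is less than

$$2M/\ell'<2\kappa_r(4J\ell')^{r-1}/\ell'\le\kappa_{r-1}(\ell')^{r-2}.$$

By the induction on $r$, the block can be colored with the $r-1$ permitted colors so as to spare the assigned ladders of those colors. Assigned ladders of the marked color are spared because that color is absent. Together, these colorings spare every ladder. ■

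**Theorem 3.4.** *Let $n>2k$, $r=ks$, and $\ell=\lfloor(n-1)/(2k)\rfloor$. If $L>n\ell^{r-1}$, then $\Gamma_L$ cannot be pierced by fewer than $\kappa_r\ell^{r-1}/s$ points.*

*Proof.* Let $|Z|<\kappa_r\ell^{r-1}/s$. Points outside $\operatorname{int}\operatorname{conv}\gamma([0,k])$ lie in no member and may be discarded. Apply Lemma 3.2 with $q=\lfloor(n+1)/2\rfloor$ to each $\mathbf x\in Z$.

Of the $q-1$ open intervals between consecutive nodes of $\mathbf x$, at most $k-1$ contain an integer. Hence at least $\lceil(q-k)/k\rceil=\ell$ of them lie in a single interval $(i-1,i)$. Translate these into $(0,1)$, and use them as the rungs of $s$ ladders, with colors $(i,1),\dots,(i,s)$.

By Lemma 3.3, some coloring of $(0,1)$ spares all $s|Z|$ ladders. The endpoints of the rungs divide $(0,1)$ into at most $q|Z|+1\le L$ open cells. Recolor each cell with a single color that occurs in it. The ladders are still spared, and after subdividing cells if necessary, the coloring is an element $t\in T$.

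A spared rung is open, so it also misses the closures of the cells of its ladder's color. Thus, for each $\mathbf x\in Z$ and each $j$, the set $S_t^j$ misses an interval between consecutive nodes of $\mathbf x$. Lemma 3.2 gives $K_t\cap Z=\varnothing$. ■

Lemma 3.1 and Theorem 3.4 prove Theorem 1.1(b) for $n>2k$. The remaining values of $n$ are covered by decreasing $c$, since $H\ge1$.

For part (d) we need a result on *$d$-chains*, which are sequences of $d$ consecutive, disjoint, nonempty intervals of integers. A triple *stabs* a chain if its entries lie in three different intervals of the chain.

**Theorem 3.5** (Alon, Kaplan, Nivasch, Sharir, and Smorodinsky [3]). *Fix $d\ge6$, and let $\zeta_d(Q)$ be the least number of triples that stab all $d$-chains in $[Q]$. Then $\zeta_d(Q)/Q\to\infty$ as $Q\to\infty$.*

Say that three distinct real numbers *split* a set if it meets all four components of their complement. Theorem 3.5 has the following consequence.

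> (S) Fix $C'$ and $d\ge7$. If $W\subset R$ is finite and large enough, and at most $C'|W|$ triples are given, then some $d$-element subset of $W$ is split by none of them.

Indeed, we may take $W=[Q]$. If a triple splits $\{a_1<\dots<a_d\}$, then its integer parts stab the chain of intervals $[a_l,a_{l+1}-1]$. Every $(d-1)$-chain in $[Q-1]$ arises in this way.

*Proof of Theorem 1.1(d).* Fix a positive integer $C$, and let $L=7Cks$. By Lemma 3.1, it suffices to show that no set $Z$ of at most $Cks$ points pierces $\Gamma_L$, in each of the two cases below. Discard points as before, and use Lemma 3.2 with $q=3$. Note that a closed interval with no node in its interior meets at most one of the four components belonging to any $\mathbf x\in Z$.

(i) *$k=1$ and $s$ is large.* The nodes divide $(0,1)$ into at most $4Cs$ cells. While more than $s/2$ cells are uncolored, apply (S) to their midpoints, with $C'=2C$ and $d=8C$. This gives $8C$ cells split by no triple of nodes, and we give them a new color. At most $s/2$ colors are used in this way.

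Give each remaining cell a color of its own. The result is an element $t\in T$ for which no $S_t^j$ is split by the nodes of any $\mathbf x\in Z$. Hence $K_t\cap Z=\varnothing$.

(ii) *$s=1$ and $k$ is large.* Let $W$ be the set of $i\in[k]$ such that $(i-1,i)$ contains at most $6C$ nodes. Then $|W|\ge k/2$. For each $\mathbf x\in Z$, take the increasing ones among the eight triples

$$\big(\lceil z_1\rceil\pm\tfrac12,\ \lceil z_2\rceil\pm\tfrac12,\ \lceil z_3\rceil\pm\tfrac12\big).$$

By (S) with $C'=16C$, there is $I\subset W$ with $|I|=6C+1$ that is split by none of them.

We construct $t$ by a moving-knife procedure, starting from $u_0=0$. Given $u_{\nu-1}<1$, for each unused $i\in I$ let $y_i$ be the least $y\in(u_{\nu-1},1)$ such that $i-1+y$ is a node. Put $y_i=1$ if there is none. Choose $i$ with $y_i$ largest, and set $u_\nu=y_i$ and $\chi_\nu=(i,1)$.

If $u_\nu<1$, this step passes a node belonging to every unused index. Hence the procedure reaches $1$ within $6C+1$ steps. The set $S_t^1$ consists of at most one closed interval in $[i-1,i]$ for each $i\in I$, and these intervals have no nodes in their interiors.

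Suppose some $\mathbf x\in Z$ lay in $K_t$. Its four components would be met, in order, by intervals with indices $i_1<i_2<i_3<i_4$ in $I$. Then $i_a\le\lceil z_a\rceil\le i_{a+1}$ for $a=1,2,3$, so one of $\lceil z_a\rceil\pm\frac12$ lies in $(i_a,i_{a+1})$. One of the eight triples would then split $I$, a contradiction. ■

## 4. SEMIINFINITE PROGRAMS WITH SEVERAL PLANS AND THEIR FINITE SUBPROGRAMS

We now allow each plan to be used in one of $s$ modes. For nonempty $\tau\subset T$ let

$$v_k(\tau)=\inf_{\mathbf x_1,\dots,\mathbf x_k\in D}\ \sup_{t\in\tau}\ \min\{f^j(\mathbf x_i,t):g^j(\mathbf x_i,t)\le0,\ i\in[k],\ j\in[s]\},$$

with $\min\varnothing=+\infty$. Here $T$ is compact, $D\subset R^n$ is convex, and the functions are real-valued and satisfy the following assumptions.

(A1) For all $j$ and $\mathbf x\in D$, the functions $f^j(\mathbf x,\cdot)$ and $g^j(\mathbf x,\cdot)$ are upper semicontinuous.

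(A2) For all $j$ and $t\in T$, the functions $f^j(\cdot,t)$ and $g^j(\cdot,t)$ are convex.

(A3) (Slater condition) Some $\hat{\mathbf x}\in D$ satisfies $g^j(\hat{\mathbf x},t)<0$ for all $j$ and $t$.

Nothing is assumed about the dimension of $T$. The next theorem compares the full program with its finite subprograms. For the different question of comparing finitely many plans with complete adaptability, see [12].

**Theorem 4.1.** *Let* (H) *hold for $M$ and $N$; in particular, $M$ may be either upper bound of Theorem 1.1, with $N=N(n,k,s)$. Under* (A1)–(A3),

$$v_M(T)\ \le\ \sup_{|\tau|\le N}v_k(\tau)\ \le\ v_k(T). \tag{7}$$

*Conversely, let $n>2k$ and $M<\kappa_{ks}\lfloor(n-1)/(2k)\rfloor^{ks-1}/s$. Then there is a program with continuous data, satisfying* (A1)–(A3), *for which the first inequality in* (7) *fails for every $N$.*

*Proof.* The second inequality is immediate. For the first, let $\alpha$ be any real number exceeding the middle term, and put

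$$K_t=\bigcup_{j\in[s]}\{\mathbf x\in D:f^j(\mathbf x,t)<\alpha,\ g^j(\mathbf x,t)<0\}.$$

By (A1) and (A2), this is a compact family of $s$-convex sets.

If $|\tau|\le N$, there are plans $\mathbf x_1,\dots,\mathbf x_k$ whose value on $\tau$ is less than $\alpha$. By (A2) and (A3), for small $\lambda>0$ the points $(1-\lambda)\mathbf x_i+\lambda\hat{\mathbf x}$ pierce $\{K_t:t\in\tau\}$. By (H), the whole family is pierced by $M$ points, which may be taken in $D$. Thus $v_M(T)\le\alpha$.

For the converse, take the family of Theorem 3.4, with $D=R^n$, $g^j=-1$, and $f^j=\varphi^j$ as in (5). That theorem gives $v_M(T)\ge0$. On the other hand, the function

$$(t_1,\dots,t_N)\mapsto v_k(\{t_1,\dots,t_N\})$$

is negative by Lemma 3.1. Being an infimum of continuous functions, it is upper semicontinuous, so its supremum over the compact set $T^N$ is negative. ■

If the constraints are written as strict inequalities, the same proof gives (7) without (A3).
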